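# Fifth-order Path Integral Molecular Dynamics and an Order Barrier for Gaussian Ring Polymers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of path integral molecular dynamics (PIMD) is proportional to the number $N$ of ring polymer beads, and the standard method has an error of order $N^{-2}$. We study how far this order can be raised by changing the springs and leaving the potential untouched. For smooth confining potentials and position observables with polynomially bounded derivatives, in any dimension, we prove that a correction of the normal mode frequencies alone gives quantum thermal averages with error $O(N^{-5})$. A correction in closed form gives $O(N^{-4})$. Neither depends on the potential. We then prove that five is the highest possible order in dimension $d\geqslant3$: no potential-independent Gaussian ring polymer with $N$ modes, nonnegative quadrature weights and uniformly bounded mean square distances does better on all trigonometric perturbations of harmonic oscillators. In these dimensions, this answers negatively Predescu's question on direct short-time approximations of arbitrary order.

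**Keywords:** quantum thermal average, path integral molecular dynamics, normal mode frequencies, order barrier, Euler–Maclaurin formula.

## 1 Introduction

Quantum thermal averages determine the equilibrium properties of systems with light nuclei, and path integral molecular dynamics (PIMD) is the usual way to compute them in high dimension. The method replaces the quantum system by a classical ring polymer of $N$ beads and samples this polymer with a thermostat. Each time step needs $N$ force evaluations. The total cost therefore depends on how fast the sampling converges and on how large $N$ must be.

Ye and Zhou [1] addressed the first issue. For two choices of spring frequencies, the standard normal mode frequencies and the Matsubara frequencies, they proved that a preconditioned Langevin dynamics converges at a rate independent of $N$. In their experiments the two choices mix equally fast, but the standard one is more accurate. This suggests asking which springs are the most accurate, and what order in $N$ they achieve.

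The standard PIMD has order two; see [2] for rigorous bounds. Splitting formulas with positive coefficients cannot do better [3, 4], even for the trace [5]. The usual fourth-order methods add a squared force to the potential [6], so their dynamics needs Hessians or extra force evaluations [7].

Two lines of work keep the potential unchanged.

- Predescu [8, 9] replaced the Brownian path by finite-dimensional Gaussian processes with adjusted covariance. He constructed approximations of orders three and four, with a heuristic convergence argument and numerical confirmation, and later reported unpublished ones of order five [10]. He asked whether every order is attainable and argued that it should be. His calculations are one-dimensional, and he expected the results to extend to all dimensions.
- Zeng and Manolopoulos [11] proposed treating the normal mode frequencies as free parameters. They fitted them to harmonic oscillators and observed roughly fourth-order convergence in simulations of ice.

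The contribution of this paper is an upper bound and a matching barrier.

1. **Fifth order from the frequencies alone.** We give four algebraic conditions on a correction of the standard frequencies and show that they can be solved. They yield an error $O(N^{-5})$ for smooth confining potentials and observables with polynomially bounded derivatives (Theorem 3.1). The first two conditions have a closed-form solution and yield $O(N^{-4})$. The beads, force evaluations and position estimators are those of the standard PIMD.
2. **No higher order.** In dimension $d\geqslant3$, no potential-independent Gaussian ring polymer with nonnegative weights and bounded mean square distances has order above five (Theorem 3.3). The mode functions are arbitrary. The quadrature may be nonuniform, random or exact.

To our knowledge, Theorem 3.1 is the first proof that changing the frequencies gives order above two for general anharmonic potentials, and Theorem 3.3 is the first order barrier for Predescu's class. The upper bound combines the Euler–Maclaurin formula with a replacement argument of Lindeberg type. The barrier borrows the idea of finite forcibility from graph limit theory [12]: finitely many diagram integrals can determine a kernel. We prove a quantitative statement of this kind for the Brownian loop.

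Our error constants depend on the potential, the observable, the temperature and the dimension. The barrier does not cover $d\leqslant 2$, modified potentials or negative weights.

Section 2 derives the corrected frequencies. Section 3 proves the two theorems and shows that the ergodicity result of [1] carries over. Section 4 works out two exact examples. Technical lemmas are proved in the appendices.

## 2 Derivation of the corrected-frequency PIMD

### 2.1 Quantum equilibrium and Gaussian ring polymers

Let $\hat H=\hat p^2/2+V(\hat q)$ in $\mathbb R^d$, and put

$$\mathcal Z[O]=\mathrm{Tr}[e^{-\beta\hat H}O(\hat q)],\qquad \langle O\rangle_\beta=\mathcal Z[O]/\mathcal Z[1].$$

The Feynman–Kac formula gives

$$\mathcal Z[O]=(2\pi\beta)^{-d/2}\int_{\mathbb R^d}\mathbb E\Big[\frac1\beta\int_0^\beta O(q+Y)\,d\tau\;e^{-\int_0^\beta V(q+Y)\,d\tau}\Big]dq,\tag{2.1}$$

where $Y$ is the Brownian loop of duration $\beta$ with centroid zero. Each coordinate of $Y(\tau)$ has variance $\beta/12$. Each coordinate of $Y(\tau)-Y(\tau')$ has variance $\beta\gamma((\tau-\tau')/\beta)$, where $\gamma$ is the 1-periodic function

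$$\gamma(t)=t(1-t)=\frac16-\sum_{k\ne0}\frac{e^{2\pi ikt}}{2\pi^2k^2},\qquad 0\leqslant t\leqslant1.\tag{2.2}$$

**Definition.** A *Gaussian ring polymer with $N$ modes* consists of a probability measure $w$ on $[0,\beta]$ and a measurable map $g=(g_1,\dots,g_{N-1}):[0,\beta]\to\mathbb R^{N-1}$. Neither may depend on $V$. With independent standard Gaussian vectors $\zeta_k\in\mathbb R^d$, set $y(\tau)=\sum_kg_k(\tau)\zeta_k$ and

$$\mathcal Z_N[O]=(2\pi\beta)^{-d/2}\int_{\mathbb R^d}\mathbb E\Big[\int O(q+y)\,dw\;e^{-\beta\int V(q+y)\,dw}\Big]dq,\qquad \langle O\rangle_{\beta,N}=\frac{\mathcal Z_N[O]}{\mathcal Z_N[1]}.\tag{2.3}$$

The pair $(w,g)$ may be random, independently of $\zeta$, in which case $\mathbb E$ also averages over it. The *variogram* is $\Gamma(\tau,\tau')=|g(\tau)-g(\tau')|^2$.

This class contains the standard PIMD, and the Matsubara mode PIMD of [1] with odd $N$ and any number $D\geqslant N$ of nodes. It also contains the Lie–Trotter products of the approximations in [8], with exact or discretized time integrals.

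### 2.2 Correction of the normal mode frequencies

Let $\beta_N=\beta/N$ and $\theta_k=2\pi k/N$. For beads $x_0,\dots,x_{N-1}\in\mathbb R^d$, define $\hat x_k=(\beta_N/N)^{1/2}\sum_jx_je^{-ij\theta_k}$. Fix real numbers $e_1,\dots,e_J$. The *corrected-frequency PIMD* samples $e^{-\mathcal E(x)}$, where

$$\mathcal E(x)=\frac12\sum_{k=1}^{N-1}\Omega_k^2|\hat x_k|^2+\beta_N\sum_{j=0}^{N-1}V(x_j),\qquad
\frac1{\Omega_k^2}=\beta_N^2\Big[\frac1{4\sin^2(\theta_k/2)}-\sum_{n=1}^Je_n\cos n\theta_k\Big].\tag{2.4}$$

It estimates $\langle O\rangle_\beta$ by the mean of $N^{-1}\sum_jO(x_j)$.

We call $e$ *admissible* if the bracket in (2.4) is positive at every angle in $(0,2\pi)$. The method is then a Gaussian ring polymer with $N$ modes, with $w$ uniform on the points $j\beta_N$ and $y_j=x_j-N^{-1}\sum_ix_i$. The order conditions are

$$\begin{aligned}
&\text{(C1)}\quad\sum_{n\geqslant1}e_n=\frac1{12},&\qquad&\text{(C2)}\quad\sum_{n\geqslant1}(2ne_n+e_n^2)=0,\\
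&\text{(C3)}\quad\sum_{n\geqslant1}n^2e_n=-\frac1{120},&&\text{(C4)}\quad\sum_{n\geqslant1}(3ne_n^2+e_n^3)=\frac1{60}.
\end{aligned}$$

**Lemma 2.1.** *The choice $J=1$, $e_1=1/12$ is admissible and satisfies (C1). The choice*

$$J=2,\qquad e_1=\frac{13-\sqrt{71}}{24},\qquad e_2=\frac{\sqrt{71}-11}{24}\tag{2.5}$$

*is admissible and satisfies (C1) and (C2). Some admissible finite sequence satisfies (C1)–(C4).*

The proof is in Appendix A.1.

### 2.3 Relation to the standard and Matsubara mode PIMD

The choice $e=0$ is the standard PIMD. Under (C1) and (C3), the bracket in (2.4) equals $\theta_k^{-2}+O(\theta_k^4)$, so the low frequencies are very close to the Matsubara frequencies $2\pi k/\beta$.

Extend $e$ to $\mathbb Z$ by $e_0=0$, $e_{-n}=e_n$ and $e_n=0$ for $|n|>J$. If (C1) holds and $N>2J$, then each coordinate of $y$ satisfies

$$\mathrm{Cov}(y_j,y_{j+n})=\frac\beta{12}-\frac12\big(\beta\gamma(n/N)+\beta_Ne_n\big),\qquad |n|\leqslant N/2.\tag{2.6}$$

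To see this, apply $\beta_N\sum_n(\cdot)e^{-in\theta_k}$ to the right side. By (2.2), the result is $\Omega_k^{-2}$ for $k\ne0$ and $\beta_N^2(\frac1{12}-\sum_{n\geqslant1}e_n)=0$ for $k=0$.

Thus the correction changes the Brownian variogram only between beads at most $J$ steps apart. The order conditions make this change cancel the quadrature error caused by the corner of $\gamma$ at zero.

## 3 Convergence order of Gaussian ring polymers

### 3.1 Assumptions and convergence results

**Assumption.**

(i) $V$ and $O$ are smooth, and they and all their derivatives grow at most polynomially. Moreover $V(q)\geqslant c_V|q|-C_V$ with $c_V>0$.

(ii) The ring polymers are defined for infinitely many $N$, and their variograms satisfy $\Gamma\leqslant L$ for a deterministic constant $L$ independent of $N$.

Assumption (i) allows nonconvex potentials such as quartic double wells. Assumption (ii) holds for all the methods listed in Section 2.

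| Ring polymer | Hypotheses | Result |
|---|---|---|
| corrected frequencies, (C1) | (i), any $d$ | error $O(N^{-3})$ |
| corrected frequencies, (C1)–(C2) | (i), any $d$ | error $O(N^{-4})$ |
| corrected frequencies, (C1)–(C4) | (i), any $d$ | error $O(N^{-5})$ |
| any Gaussian ring polymer | (ii), $d\geqslant3$ | order at most 5 |

*Table 1. The results of Theorems 3.1 and 3.3.*

Replacing $V(q)$ by $\beta V(\sqrt\beta q)$, and rescaling $O$ and $g$ accordingly, reduces both theorems to $\beta=1$. We use this normalization in their proofs.

### 3.2 Fifth-order accuracy of the corrected-frequency PIMD

**Theorem 3.1.** *Let Assumption (i) hold and let $e$ be admissible. Put $p=3$ if $e$ satisfies (C1), $p=4$ if it satisfies (C1)–(C2), and $p=5$ if it satisfies (C1)–(C4). Then the corrected-frequency PIMD satisfies*

$$\big|\mathcal Z_N[O]-\mathcal Z[O]\big|+\big|\langle O\rangle_{\beta,N}-\langle O\rangle_\beta\big|\leqslant CN^{-p},$$

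*with $C$ independent of $N$.*

*Proof.* We may assume $N>8J$. Put $h=1/N$, $\mathbb T=\mathbb R/\mathbb Z$ and $\mathbb L=h\mathbb Z/\mathbb Z$. Differences of lattice indices are taken in $(-N/2,N/2]$. We first compare $m$ randomly chosen beads with $m$ randomly chosen points of the loop, uniformly in $m$. We then let $m\to\infty$.

**1. The estimate for $m$ points.** Let $\mathcal K_m$ be the compact convex set of arrays $\Gamma=(\Gamma_{il})_{1\leqslant i<l\leqslant m}$ for which the symmetric matrix $\Sigma(\Gamma)$, with diagonal entries $1/12$ and off-diagonal entries $1/12-\Gamma_{il}/2$, is positive semidefinite.

For $t\in\mathbb T^m$, put $\Gamma(t)=(\gamma(t_i-t_l))_{i<l}\in\mathcal K_m$. For $t_i,t_l\in\mathbb L$, put $E_{il}=h\,e_{(t_i-t_l)/h}$. By (2.6), $\Gamma(t)+E\in\mathcal K_m$ when $t\in\mathbb L^m$.

Let $\Psi$ be smooth near $\mathcal K_m$, and write $\partial_{il}=\partial/\partial\Gamma_{il}$. For a set $S$ of indices, define

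$$\|\Psi\|_S=\sum_{r=1}^8\ \sum_{P_1,\dots,P_r:\ S\subset P_1\cup\dots\cup P_r}\ \sup_{\mathcal K_m}|\partial_{P_1}\cdots\partial_{P_r}\Psi|,$$

where the $P_i$ range over pairs of indices. Write $\|\Psi\|=\|\Psi\|_\emptyset$. Eight pairs contain at most 16 indices, so

$$\sum_k\|\Psi\|_k\leqslant16\|\Psi\|,\qquad\sum_{k,l,l'}\|\Psi\|_{kll'}\leqslant16^3\|\Psi\|.\tag{3.1}$$

We claim that

$$\Big|h^m\sum_{t\in\mathbb L^m}\Psi(\Gamma(t)+E)-\int_{\mathbb T^m}\Psi(\Gamma(t))\,dt\Big|\leqslant Ch^p\|\Psi\|.\tag{3.2}$$

Here and in Steps 2 and 3, constants depend only on $e$. In particular they do not depend on $m$.

**2. Replacement of one point at a time.** Under $\mathbb E_k$, let $t_1,\dots,t_k$ be uniform on $\mathbb L$ and $t_{k+1},\dots,t_m$ uniform on $\mathbb T$, all independent. Define

$$T(z)=1+z+\frac{z^2}2+\frac{z^3}6,\qquad D_k=\sum_{i<l\leqslant k}E_{il}\partial_{il},\qquad S_k=\mathbb E_k\big[(T(D_k)\Psi)(\Gamma(t))\big].$$

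Then $S_0$ is the integral in (3.2). Each $E_{il}$ is $O(h)$ and is nonzero with probability $O(h)$. By Taylor's formula in $\mathcal K_m$, the sum in (3.2) is therefore $S_m+O(h^5\|\Psi\|)$.

Fix $k$, and condition on $t_l=s_l=j_lh$ for $l<k$. Put $\Phi=T(D_{k-1})\Psi$ and $D'=D_k-D_{k-1}$. For a function $F$ on $\mathcal K_m$, let

$$u[F](t)=\int F\big(\Gamma(s_1,\dots,s_{k-1},t,t_{k+1},\dots,t_m)\big)\,dt_{k+1}\cdots dt_m.$$

Every monomial of $T(D_{k-1}+D')-T(D')T(D_{k-1})$ contains $D'$ and has degree between 4 and 6. Hence

$$S_k-S_{k-1}=\mathbb E\Delta_k+O(h^5\|\Psi\|_k),\qquad
\Delta_k=h\sum_{t\in\mathbb L}u[T(D')\Phi](t)-\int_{\mathbb T}u[\Phi]\,dt.\tag{3.3}$$

From now on $l,l',l''$ range over indices below $k$. Write $u=u[\Phi]$, $u_l=u[\partial_{lk}\Phi]$, $u_{ll'}=u[\partial_{lk}\partial_{l'k}\Phi]$, and so on. Let

$$r_l(t)=\sum_{n>k}\int_{t_n=t}\partial_{ln}\partial_{kn}\Phi .$$

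This is the integral defining $u[\cdot](t)$, except that $t_n$ is set equal to $t$ instead of being integrated. With sums over $n\in\mathbb Z$, define

$$\begin{gathered}
A_1=\sum e_n-\frac16,\qquad A_2=\sum\Big(|n|e_n+\frac{e_n^2}2\Big),\qquad A_3=\frac12\sum n^2e_n+\frac1{120},\\
A_4=\sum\Big(\frac{|n|e_n^2}2+\frac{e_n^3}6\Big)-\frac1{180},\qquad
\chi(j)=\sum e_n(|n|-|j|)_++\frac12\sum e_ne_{n+j}.
\end{gathered}$$

Condition (C$i$) says that $A_i=0$. Write $l\sim l'$ if $l\ne l'$ and $|j_l-j_{l'}|\leqslant2J$. The following expansion is proved in Appendix A.2.

**Lemma 3.2.** *There are numbers $b_l$ with $\sum_l|b_l|\leqslant C\|\Psi\|_k$ such that*

$$\Delta_k=\sum_l\Big[h^2A_1u_l+h^3A_2u_{ll}+h^4A_4u_{lll}+\frac{h^4}{180}r_l\Big](s_l)+h^4A_3\sum_lb_l+h^3\sum_{l\ne l'}\chi(j_l-j_{l'})u_{ll'}(s_l)+\mathcal R,$$

*where*

$$|\mathcal R|\leqslant Ch^5\|\Psi\|_k+Ch^4\sum_{l\sim l'}\|\Psi\|_{kll'}.\tag{3.4}$$

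**3. Cancellation between different replacements.** The event $l\sim l'$ has probability $O(h)$. By (3.1), the remainders $\mathcal R$ contribute $O(h^5\|\Psi\|)$ to $\sum_k\mathbb E\Delta_k$, and the terms with $r_l$ or $\chi$ contribute $O(h^4\|\Psi\|)$. This proves (3.2) for $p=3$ and $p=4$.

Now let all $A_i$ vanish. For $i<j<n$, let $Q_{ijn}$ be the mean of $(\partial_{in}\partial_{jn}\Psi)(\Gamma(t))$ over the torus $\{t\in\mathbb T^m:t_i=t_j=t_n\}$. Replacing $\Psi$ by $\Phi$, or moving every coordinate of $t$ by $O(h)$, changes this integrand by $O(h\|\Psi\|_{ijn})$. Each value of $j_l-j_{l'}$ has probability $h$. Therefore

$$\sum_k\mathbb E\Delta_k=\frac{h^4}{180}\sum_{l<k<n}Q_{lkn}+2h^4\Big(\sum_j\chi(j)\Big)\sum_{l<l'<k}Q_{ll'k}+O(h^5\|\Psi\|).$$

Both sums of $Q$ run over all increasing triples, and

$$\sum_j\chi(j)=\sum_{n\in\mathbb Z}n^2e_n+\frac12\Big(\sum_{n\in\mathbb Z}e_n\Big)^2=-\frac1{60}+\frac1{72}=-\frac1{360}.$$

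The terms of order $h^4$ cancel, which proves (3.2) for $p=5$.

**4. Passage to the Boltzmann factor.** Let $U\geqslant0$ and $\tilde O$ be smooth with polynomially bounded derivatives. For $z_i\in\mathbb R^d$, put

$$f_m(z)=\Big(\frac1m\sum_{i=1}^m\tilde O(z_i)\Big)\exp\Big(-\frac1m\sum_{i=1}^mU(z_i)\Big).$$

For $0<\delta\leqslant1$, let $\Psi(\Gamma)=\mathbb Ef_m(z)$, where $z$ is centered Gaussian with covariance $(\Sigma(\Gamma)+\delta I_m)\otimes I_d$. This function is smooth near $\mathcal K_m$, and Gaussian integration by parts gives $\partial_{il}\Psi=-\frac12\mathbb E[\nabla_{z_i}\!\cdot\nabla_{z_l}f_m]$.

Consider a derivative of $f_m$ of order at most 16 that involves exactly $v$ of the variables $z_i$. It is bounded by $m^{-v}(1+m^{-1}\sum_i|\tilde O(z_i)|)$ times a fixed polynomial in those $v$ variables. At most $Cm^v$ sequences of at most eight pairs involve exactly $v$ indices. Hence $\|\Psi\|\leqslant C$, uniformly in $m$ and $\delta$.

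In (3.2), let $\delta\to0$ and then $m\to\infty$. Conditionally on the path, the law of large numbers applies to the independent times $t_i$. The random variables $f_m$ are bounded in $L^2$, so their expectations converge. We obtain

$$\Big|\mathbb E\Big[h\sum_j\tilde O(y_j)\,e^{-h\sum_jU(y_j)}\Big]-\mathbb E\Big[\int_0^1\tilde O(Y)\,d\tau\;e^{-\int_0^1U(Y)\,d\tau}\Big]\Big|\leqslant Ch^p.\tag{3.5}$$

**5. Integration over the centroid.** For $q\ne0$, take

$$\tilde O(z)=O(q+z),\qquad U(z)=V(q+z)+C_V-c_V|q|-c_V\frac q{|q|}\cdot z .$$

Assumption (i) gives $U\geqslant0$. The term linear in $z$ disappears from both exponents in (3.5), since $y$ and $Y$ have centroid zero. By Step 4, the constant in (3.5) grows at most polynomially in $q$.

The integrands in (2.1) and (2.3) thus differ by at most $Ch^p(1+|q|)^Ce^{-c_V|q|}$. Integration over $q$ gives the bound on $\mathcal Z_N[O]$. The bound on the ratio follows because $\mathcal Z[1]>0$. $\square$

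**Remark.** By the virial theorem the mean energy is $\langle V+\frac12q\cdot\nabla V\rangle_\beta$, so it is obtained to the same order. The fifth-order sequence in Lemma 2.1 has a long range $J$, and its advantage may appear only at large $N$. The closed form (2.5) is the natural candidate for computation.

### 3.3 The order barrier

Consider the potentials

$$V(q)=\frac a2|q|^2+W(q),\qquad W(q)=\sum_{i=1}^4\big(\mu_i\cos(k_i\cdot q)+\nu_i\sin(k_i\cdot q)\big),\tag{3.6}$$

with $a>0$, $\mu,\nu\in\mathbb R^4$, $k_i\in\mathbb R^d$ and $k_1+\dots+k_4=0$. They satisfy Assumption (i) and the hypotheses of [1].

**Theorem 3.3.** *Let $d\geqslant3$, $\beta>0$ and $p>5$. For any family of Gaussian ring polymers satisfying Assumption (ii), there is a potential (3.6) with*

$$\limsup_{N\to\infty}N^p\,\big|\mathcal Z_N[1]-\mathcal Z[1]\big|=\infty.$$

*There is also a potential (3.6) with $\limsup_{N\to\infty}N^p\,|\langle W\rangle_{\beta,N}-\langle W\rangle_\beta|=\infty$.*

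*Proof.* We first state an inequality that every Gaussian ring polymer obeys. We then show that order above five would violate it.

We may take $L\geqslant1$. After a shift of $q$ we may also assume $\int g\,dw=0$, so that $|g|^2\leqslant L$. Brackets $\langle\cdot\rangle$ without a subscript denote integration of $\tau_1,\dots,\tau_4$ against $w^{\otimes4}$, and $\Gamma_{il}=\Gamma(\tau_i,\tau_l)$.

**1. A rigidity inequality.** The function

$$K(x)=-\cos\Big(2\pi\sqrt{\tfrac14-x}\Big)$$

is entire of order $1/2$ and satisfies $K(\gamma(t))=\cos2\pi t$. Put $K_{il}=K(\Gamma_{il})$ and

$$\eta=\frac16-\langle\Gamma_{12}\rangle,\qquad
\mathcal S=\Big\langle K_{12}K_{23}K_{34}K_{14}-K_{12}K_{23}K_{13}+\tfrac14K_{12}^2\Big\rangle+\Big\langle K_{12}^2K_{13}^2-K_{12}^2+\tfrac14\Big\rangle.$$

For the exact loop, with $w$ Lebesgue measure, $\eta=0$ and $\mathcal S=(\frac18-\frac14+\frac18)+(\frac14-\frac12+\frac14)=0$. The next lemma, proved in Appendix B.1, limits how closely $N$ modes can reproduce these two identities.

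**Lemma 3.4.** *There are $c,C>0$, depending only on $L$, such that every deterministic Gaussian ring polymer with $N$ modes and $\Gamma\leqslant L$ satisfies $\mathcal S\geqslant0$ and*

$$\eta+C\sqrt{N\mathcal S}\geqslant cN^{-2}.\tag{3.7}$$

**2. From thermal averages to four-point functions.** Suppose that one of the two conclusions of the theorem fails. The corresponding error is then $O(N^{-p})$ for every potential (3.6).

Write $O(N^{-p+})$ for a quantity that is $O(N^{-p'})$ for every $p'<p$. Quantities without the subscript $N$ refer to the exact loop. We use the following lemma, proved in Appendix B.2.

**Lemma 3.5.** *(a) Let $f_N$ be entire on $\mathbb C^n$ and locally bounded, uniformly in $N$. If $f_N(x)=O(N^{-p+})$ at each point of a nonempty open subset of $\mathbb R^n$, then $f_N=O(N^{-p+})$ uniformly on compact subsets of $\mathbb C^n$.*

*(b) Let $f_N$ be holomorphic and uniformly bounded on a neighborhood of the disc $|a|\leqslant a_0$. If $f_N(a)=O(N^{-p+})$ for each $a\in(0,a_0)$, then $f_N(0)=O(N^{-p+})$.*

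Fix $a$ and the $k_i$. Let $F_N(\mu,\nu)$ be $\mathcal Z_N[1]$ divided by its value at $W=0$. It is entire and satisfies

$$|F_N-1|\leqslant\exp\sum_i(|\mu_i|+|\nu_i|)-1.$$

We claim that $F_N-F=O(N^{-p+})$ uniformly near $0\in\mathbb C^8$. If the partition functions converge at order $p$, this is Lemma 3.5(a).

If the averages of $W$ converge at order $p$, let $\mathcal D=\mu\cdot\partial_\mu+\nu\cdot\partial_\nu$, so that $\langle W\rangle_{\beta,N}=-\mathcal DF_N/F_N$. Apply Lemma 3.5(a) to $F\mathcal DF_N-F_N\mathcal DF$. It gives $\mathcal D\log(F_N/F)=O(N^{-p+})$ on a small fixed polydisc. Both $\log(F_N/F)$ and $\mathcal D\log(F_N/F)$ vanish at the origin. The Schwarz lemma and integration along rays then prove the claim.

Set $\nu=\mathrm i\mu$ and take the coefficient of $\mu_1\mu_2\mu_3\mu_4$. The centroid drops out because $\sum k_i=0$. Thus $G_N(a)-G(a)=O(N^{-p+})$ for every $a>0$, where

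$$G_N(a)=\frac{\mathbb E\big[e^{-aX}\big\langle e^{\mathrm i\sum_ik_i\cdot y(\tau_i)}\big\rangle\big]}{\mathbb E[e^{-aX}]},\qquad X=\frac12\int|y|^2dw.$$

**3. Removal of the harmonic term.** Jensen's inequality gives $\mathbb Ee^{|a|X}\leqslant(1-|a|L)^{-d/2}$ for $|a|<1/L$. On a small complex disc independent of $N$, the numerator of $G_N$ is therefore bounded and the denominator is within $1/2$ of 1. The same holds for $G$. Lemma 3.5(b) gives $G_N(0)-G(0)=O(N^{-p+})$. Using $\sum k_i=0$ again,

$$G_N(0)=\mathcal L_N(\kappa):=\mathbb E\Big\langle\exp\sum_{i<l}\kappa_{il}\Gamma_{il}\Big\rangle,\qquad\kappa_{il}=\tfrac12k_i\cdot k_l.$$

The vector $\kappa\in\mathbb R^6$ is an invertible linear function of the Gram matrix of $k_1,k_2,k_3$. Since $d\geqslant3$, its values include an open set. The functions $\mathcal L_N$ are entire, and they are locally uniformly bounded by Assumption (ii). Lemma 3.5(a) yields

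$$\varepsilon_N:=\sup_{|\kappa_{il}|\leqslant1}|\mathcal L_N-\mathcal L|=O(N^{-p+}).$$

**4. The contradiction.** By Cauchy's estimate, the moment $\mathbb E\langle\Gamma^\alpha\rangle$ differs from its exact value by at most $\alpha!\,\varepsilon_N$, for every multi-index $\alpha\in\mathbb N^6$. Since $K$ has order $1/2$, the integrand of $\mathcal S$ is a power series $\sum\psi_\alpha\Gamma^\alpha$ with $\sum\alpha!|\psi_\alpha|<\infty$. Hence $|\mathbb E\eta|+\mathbb E\mathcal S\leqslant C\varepsilon_N$.

Averaging (3.7) and using Jensen's inequality gives

$$cN^{-2}\leqslant C\varepsilon_N+C\sqrt{N\varepsilon_N}.$$

For $p>5$ the right side is $o(N^{-2})$, a contradiction. $\square$

**Remark.** A fixed short-time approximation from [8], composed $n$ times, has $N$ proportional to $n$ and a bounded variogram. In dimension $d\geqslant3$, its partition functions therefore cannot converge at order six for all potentials (3.6). This holds whether its time integrals are exact or discretized.

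### 3.4 Uniform-in-$N$ ergodicity

The correction preserves the ergodicity bound of Ye and Zhou. Assume, as in [1], that $V^a=V-a|q|^2/2$ is a convex function plus a function bounded by $M_1$, and that $\|\nabla^2V^a\|\leqslant M_2$.

Put $\Omega_0=0$, and choose real linear coordinates $z$ with $|z|^2=\sum_k(\Omega_k^2+a)|\hat x_k|^2$. The preconditioned Langevin dynamics is

$$\dot z=v,\qquad\dot v=-z-\nabla\mathcal V(z)-v+\sqrt2\,\dot B,\qquad\mathcal V(z)=\beta_N\sum_jV^a(x_j).$$

The function $\mathcal V$ is a convex function plus a function bounded by $\beta M_1$. Also $\|\nabla^2\mathcal V\|\leqslant M_2/a$, because $\beta_N\sum_j|x_j|^2\leqslant|z|^2/a$. In these coordinates, the proof in [1, Section 3.3] uses only these two facts.

Let $\pi$ be the invariant law and $P_t$ the semigroup, and for positive smooth $f$ put

$$\mathcal W(f)=\Big(\frac{M_2^2}{a^2}+1\Big)\mathrm{Ent}_\pi(f)+\int\frac{|\nabla_vf-\nabla_zf|^2+|\nabla_vf|^2}f\,d\pi.$$

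For every admissible $e$ and every $N$, that proof gives

$$\mathcal W(P_tf)\leqslant e^{-2\lambda t}\,\mathcal W(f),\qquad\lambda=\frac{a^2e^{-4\beta M_1}}{3M_2^2+5a^2}.$$

## 4 Exactly solvable tests

Two examples check the constants in Section 3.2. We take $\beta=1$ and assume (C1).

**Harmonic oscillator.** For $V=a|q|^2/2$, the coefficient of $a^2$ in the internal-mode free energy is proportional to $\sum_k\Omega_k^{-4}$. By Parseval's identity this corresponds to $m=2$ and $\Psi=(\frac1{12}-\frac12\Gamma_{12})^2$. Direct summation of (2.6) gives

$$\sum_{k=1}^{N-1}\Omega_k^{-4}=\frac1{720}+\frac{A_2}2h^3-A_3h^4 .$$

The error is about $0.230\,h^4$ for (2.5), and it vanishes under (C1)–(C3).

**A three-point function.** Let $m=3$ and $\Psi=\Gamma_{13}\Gamma_{23}$. From (2.2) and (C1),

$$S_0=S_1=\frac1{36},\qquad S_2=\frac1{36}+\sum_{k\ne0}\frac1{(2\pi^2k^2N^2)^2}=\frac1{36}+\frac{h^4}{180},\qquad S_3=\frac1{36}.$$

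The last two replacements have errors $\pm h^4/180$. This is the cancellation in Step 3 of the proof of Theorem 3.1.

## 5 Conclusion

Under Assumption (i), changing only the normal mode frequencies raises the order of the PIMD from two to five. In dimension $d\geqslant3$, no Gaussian ring polymer with a uniformly bounded variogram has higher order. Within this class, nonuniform nodes, additional quadrature points and randomization therefore give no further gain in order. We leave open whether the barrier holds for $d=1,2$.

## Appendix A. Additional proofs for the upper bound

### A.1 Proof of Lemma 2.1

Any sequence with $\sum_{n\geqslant1}|e_n|<1/4$ is admissible. This covers the first choice.

For (2.5), we have $e_1+e_2=1/12$ and $e_1^2+e_2^2=(9-\sqrt{71})/12=-(2e_1+4e_2)$. Also $0<e_1<0.2$ and $|e_2|<0.11$. The bracket in (2.4) is at least $\frac14-|e_2|>0$ when $\cos\theta\leqslant0$, and at least $\frac12-e_1-|e_2|>0$ otherwise.

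For the last claim, let $n\geqslant3$ and $s=1/n$. Take $(e_1,e_2,e_n,e_{2n})=(x_1,x_2,sx_3,sx_4)$ and all other entries zero. Conditions (C1)–(C4) become

$$\begin{aligned}
&x_1+x_2+s(x_3+x_4)=\tfrac1{12},\\
&2x_1+4x_2+x_1^2+x_2^2+2x_3+4x_4+s^2(x_3^2+x_4^2)=0,\\
&x_3+4x_4+s\big(x_1+4x_2+\tfrac1{120}\big)=0,\\
&3x_1^2+6x_2^2+x_1^3+x_2^3+3s(x_3^2+2x_4^2)+s^3(x_3^3+x_4^3)=\tfrac1{60}.
\end{aligned}$$

At $s=0$, the first and last equations reduce to $x_2=\frac1{12}-x_1$ and

$$\tfrac{37}4x_1^2-\tfrac{49}{48}x_1+\tfrac{73}{1728}=\tfrac1{60}.$$

The left side is below $1/60$ at $x_1=1/18$ and above it at $x_1=1/12$. There is thus a simple root between these points. The middle two equations then form an invertible linear system for $x_3,x_4$.

The full Jacobian at this solution is block triangular and invertible. The implicit function theorem gives a solution for every large $n$. Along these solutions $\sum_{j\geqslant1}|e_j|\to1/12$, so they are admissible for large $n$. $\square$

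### A.2 Proof of Lemma 3.2

We write $\mathcal R$ for any term obeying (3.4). Let $\sigma_l(t)=\gamma'(t-s_l)$. This function has slope $-2$, and it jumps from $-1$ to $1$ at $s_l$. Set $\gamma'(0)=0$.

**1. Derivatives of $u$.** Call an integral *elementary* if it arises from some $u[F]$ by setting certain $t_n$, $n>k$, equal to $t$, and inserting factors $\gamma'(t-t_n)$ for some of the remaining $n>k$. Its derivative in $t$ has two kinds of terms.

- Differentiating $F$ adds one derivative $\partial_P$ and a factor $\sigma_l$ or $\gamma'(t-t_n)$. Each pair $P$ occurs at most once.
- Differentiating an inserted factor uses $((\gamma')^j)'=-2j(\gamma')^{j-1}+(1-(-1)^j)\delta_0$. The Dirac mass sets $t_n=t$.

The derivative is thus a sum of elementary integrals, some multiplied by a $\sigma_l$. In particular, elementary integrals are Lipschitz on $\mathbb T$.

By iteration, $u$ is piecewise smooth, with breaks only at the $s_l$. For $1\leqslant r\leqslant5$, the derivatives of $\Phi$ in $u^{(r)}$ have order at most $r$ and involve the index $k$. Each occurs with bounded total coefficient. Since $\Phi$ contains at most three derivatives of $\Psi$, we get $|u^{(r)}|\leqslant C\|\Psi\|_k$ away from the $s_l$. The same count bounds the sums over $l,l',l''$ of the coefficients below and of their Lipschitz constants.

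Explicitly,

$$u'=\sum_l\sigma_lu_l+\dot u,\qquad\dot u'=\sum_l\sigma_l\dot u_l+\ddot u,\qquad\ddot u'=\sum_l\sigma_l(\ddot u_l+2r_l)+\dddot u.$$

Here a subscript $l$ again replaces $\Phi$ by $\partial_{lk}\Phi$, the function $\dddot u$ is Lipschitz, and

$$\begin{aligned}
\dot u&=\sum_{n>k}\int\gamma'(t-t_n)\partial_{kn}\Phi,\\
\ddot u&=\sum_{n,n'>k}\int\gamma'(t-t_n)\gamma'(t-t_{n'})\partial_{kn}\partial_{kn'}\Phi-2\sum_{n>k}\int\partial_{kn}\Phi+2\sum_{n>k}\int_{t_n=t}\partial_{kn}\Phi.
\end{aligned}$$

The term $r_l$ appears because $\Gamma_{ln}$ depends on $t$ in the last integral. Away from the $s_l$, it follows that

$$u''=\sum\sigma_l\sigma_{l'}u_{ll'}+2\sum\sigma_l\dot u_l-2\sum u_l+\ddot u,\tag{A.1}$$

$$u'''=\sum\sigma_l\sigma_{l'}\sigma_{l''}u_{ll'l''}+3\sum\sigma_l\sigma_{l'}\dot u_{ll'}-6\sum\sigma_lu_{ll'}-6\sum\dot u_l+\sum\sigma_l(3\ddot u_l+2r_l)+\dddot u,\tag{A.2}$$

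where each sum runs over all the indices it contains. Define

$$b_l=\Big[u_{lll}+\sum_{l',l''\ne l}\sigma_{l'}\sigma_{l''}u_{ll'l''}+2\sum_{l'\ne l}\sigma_{l'}\dot u_{ll'}-2\sum_{l'}u_{ll'}+\ddot u_l\Big](s_l).$$

Then $\sum_l|b_l|\leqslant C\|\Psi\|_k$. We now treat the four terms of $T(D')$ in (3.3).

**2. The constant term.** Let $[f](s)=f(s+)-f(s-)$. The Euler–Maclaurin formula on each lattice cell gives

$$h\sum_{\mathbb L}u-\int_{\mathbb T} u=-\frac{h^2}{12}\sum_{s\in\mathbb L}[u'](s)+\frac{h^4}{720}\sum_{s\in\mathbb L}[u'''](s)+O(h^5\|\Psi\|_k).$$

The first sum on the right equals $2\sum_lu_l(s_l)$.

In (A.2), terms containing two distinct indices located at the same point contribute to $\mathcal R$. The other terms jump at $s_l$ only if they are odd in $\sigma_l$. Up to terms of the first kind, the odd part evaluated at $\sigma_l=1$ is $3b_l-2u_{lll}+2r_l$, and its jump is twice this value. Hence

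$$h\sum_{\mathbb L}u-\int_{\mathbb T} u=\sum_l\Big[-\frac{h^2}6u_l+h^4\Big(\frac{b_l}{120}-\frac{u_{lll}}{180}+\frac{r_l}{180}\Big)\Big](s_l)+\mathcal R.\tag{A.3}$$

**3. The linear term.** This term is $h^2\sum_l\sum_ne_nu_l(s_l+nh)$. Since $e$ is even, we can use

$$f(s+\tau)+f(s-\tau)-2f(s)=\int(|\tau|-|x|)_+\,f''(s+x)\,dx$$

with $f=u_l$ and $f''$ its distributional derivative.

The singular part of $f''$ is $2\sum_{l'}u_{ll'}(s_{l'})\delta_{s_{l'}}$. The regular part is (A.1) with $\Phi$ replaced by $\partial_{lk}\Phi$. For almost every $0<x\leqslant Jh$, its values at $s_l\pm x$ sum to $2b_l$, up to an $O(h)$ Lipschitz error and terms containing an index $l'\sim l$. After multiplication by $h^4$ and summation over $l$, both errors belong to $\mathcal R$. So does the error from replacing $u_{ll'}(s_{l'})$ by $u_{ll'}(s_l)$. The linear term therefore equals

$$\sum_l\Big[h^2u_l(s_l)\sum_ne_n+\frac{h^4}2b_l\sum_nn^2e_n\Big]+h^3\sum_{l,l'}u_{ll'}(s_l)\sum_ne_n\big(|n|-|j_l-j_{l'}|\big)_++\mathcal R.\tag{A.4}$$

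**4. The quadratic and cubic terms.** The quadratic term is

$$\frac{h^3}2\sum_{l,l'}\sum_ne_ne_{n+j_l-j_{l'}}u_{ll'}(s_l+nh).$$

For $l=l'$, apply the identity of Step 3 to $f=u_{ll}$. Only the Dirac mass $2u_{lll}(s_l)\delta_{s_l}$ in $f''$ contributes beyond $\mathcal R$. For $l\ne l'$, the term vanishes unless $l\sim l'$, and we may then evaluate $u_{ll'}$ at $s_l$. This gives

$$\sum_l\Big[\frac{h^3}2u_{ll}\sum_ne_n^2+\frac{h^4}2u_{lll}\sum_n|n|e_n^2\Big](s_l)+\frac{h^3}2\sum_{l\ne l'}u_{ll'}(s_l)\sum_ne_ne_{n+j_l-j_{l'}}+\mathcal R.\tag{A.5}$$

In the cubic term, any nonzero contribution with two distinct indices contains a pair $l\sim l'$. The cubic term therefore equals

$$\frac{h^4}6\sum_lu_{lll}(s_l)\sum_ne_n^3+\mathcal R.\tag{A.6}$$

Adding (A.3)–(A.6) proves the lemma. $\square$

## Appendix B. Additional proofs for the order barrier

### B.1 Proof of Lemma 3.4

Let $\mathsf K$ be the self-adjoint operator on $L^2(w)$ with kernel $K(\Gamma(\tau,\tau'))$, and let $\rho(\tau)^2=\int K(\Gamma(\tau,\tau'))^2dw(\tau')$. Then

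$$\mathcal S=\big\|\mathsf K^2-\tfrac12\mathsf K\big\|_{\rm HS}^2+\int\big(\rho^2-\tfrac12\big)^2dw\geqslant0.$$

Since $\eta\geqslant-L$, we may assume that $\mathcal S$ is smaller than an absolute constant.

**1. Reconstruction of a circle.** Let $\Pi$ be the spectral projection of $\mathsf K$ onto the eigenvalues above $1/4$. Then

$$\|\mathsf K-\tfrac12\Pi\|_{\rm HS}\leqslant4\sqrt{\mathcal S},\qquad\big|\|\mathsf K\|_{\rm HS}^2-\tfrac12\big|\leqslant\sqrt{\mathcal S}.$$

So $\Pi$ has rank two. Write the kernel of $\frac12\Pi$ as $z(\tau)\cdot z(\tau')$, with $z(\tau)\in\mathbb R^2$ and $\int zz^{\mathrm T}dw=\frac12I$.

The row of this kernel at $\tau$ has $L^2(w)$ norm $|z(\tau)|/\sqrt2$. Comparing it with $\rho(\tau)$ gives $\int(|z|-1)^2dw\leqslant C\mathcal S$. Write $z=|z|(\cos2\pi\vartheta,\sin2\pi\vartheta)$ and put $\tilde\gamma(\tau,\tau')=\gamma(\vartheta(\tau)-\vartheta(\tau'))$. We obtain

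$$\big\langle(K(\Gamma)-K(\tilde\gamma))^2\big\rangle\leqslant C\mathcal S.$$

The derivative $K'(x)=-\pi\sin(2\pi\sqrt{1/4-x})/\sqrt{1/4-x}$ is negative for $x>0$ and has a simple zero at $0$. Thus $K'(x)\leqslant-cx$ on $[0,L]$, and

$$\langle R^2\rangle\leqslant C\mathcal S,\qquad R:=|\Gamma^2-\tilde\gamma^2|.\tag{B.1}$$

**2. Comparison of $\Gamma$ and $\tilde\gamma$.** Let $\hat w_k=\int e^{2\pi ik\vartheta}dw$. By (2.2),

$$D:=\frac16-\langle\tilde\gamma\rangle=\sum_{k\ne0}\frac{|\hat w_k|^2}{2\pi^2k^2}\geqslant0.$$

For $0<s\leqslant1/8$, the tent function $(1-|t|/(4s))_+$ on $\mathbb T$ is at least $1/2$ wherever $\gamma(t)\leqslant s$. Its mean is $4s$, and its other Fourier coefficients are at most $1/(4s\pi^2k^2)$. Hence

$$w^{\otimes2}(\tilde\gamma\leqslant s)\leqslant8s+D/s.$$

This also holds trivially for $s>1/8$.

Put $\ell=\max(\sqrt D,c_1/N)$, where the absolute constant $c_1\leqslant1/100$ is fixed below. Then $w^{\otimes2}(\tilde\gamma\leqslant s)\leqslant9s$ for $s\geqslant\ell$. Integration gives $\langle\max(\tilde\gamma,\ell)^{-2}\rangle\leqslant18/\ell$.

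For every $\delta>0$ we have the pointwise bound

$$|\Gamma-\tilde\gamma|\leqslant\max\Big\{\delta\,\mathbf 1_{\tilde\gamma\leqslant\delta},\ \frac R{\max(\tilde\gamma,\delta)}\Big\}.$$

Use this with $\delta=\ell/18$ and the Cauchy–Schwarz inequality, and then with $\delta=\ell$. Together with (B.1), it gives

$$\eta\geqslant D-\langle|\Gamma-\tilde\gamma|\rangle\geqslant D-\frac{\ell^2}2-C\sqrt{\mathcal S/\ell},\tag{B.2}$$

$$\langle(\Gamma-\tilde\gamma)^2\rangle\leqslant9\ell^3+C\mathcal S/\ell^2.\tag{B.3}$$

If $\sqrt D\geqslant c_1/N$, then $\ell^2=D$, and (B.2) proves (3.7).

**3. The rank obstruction.** Suppose that $\sqrt D<c_1/N=\ell$, and let $M=6N$. The Gram matrix $B$ of the functions $\varphi_k=e^{2\pi ik\vartheta}$, $1\leqslant k\leqslant M$, satisfies

$$\|B-I\|_{\rm HS}^2\leqslant M\sum_{0<|k|<M}|\hat w_k|^2\leqslant2\pi^2M^3D\leqslant M/12.$$

So at least $4N$ eigenvalues of $B$ are at least $1/2$.

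By (2.2), the operator with kernel $\frac16-\tilde\gamma$ dominates $(2\pi^2M^2)^{-1}\sum_{k=1}^M\varphi_k\otimes\bar\varphi_k$. It therefore has at least $4N$ eigenvalues that are at least $(4\pi^2M^2)^{-1}$.

The operator with kernel $\frac16-\Gamma$ has its range in the span of $1,|g|^2,g_1,\dots,g_{N-1}$. Its rank is at most $2N$. The Eckart–Young theorem on best low-rank approximation gives

$$\langle(\Gamma-\tilde\gamma)^2\rangle\geqslant2N(4\pi^2M^2)^{-2}=c_0N^{-3},$$

with an absolute constant $c_0>0$.

Choose $c_1$ so that also $9c_1^3\leqslant c_0/2$. Then (B.3) implies $\mathcal S\geqslant cN^{-5}$, and hence $\sqrt{N\mathcal S}\geqslant c'N^{-2}$. By (B.2), $\eta\geqslant-\frac12c_1^2N^{-2}-C\sqrt{N\mathcal S}$. Enlarging $C$ proves (3.7). $\square$

### B.2 Proof of Lemma 3.5

We use the harmonic measure inequality $\log|f(z)|\leqslant\int\log|f|\,d\omega_z$, valid for $f$ holomorphic near the closure of a bounded domain [13].

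(a) Fix $0<p'<p$. The closed sets $\{x\in\mathbb R^n:|f_N(x)|\leqslant jN^{-p'}\text{ for all }N\}$, $j\geqslant1$, cover the given open set. By Baire's theorem, one of them contains a cube.

In one variable, let $I$ be a side of this cube. The harmonic measure of $I$ in $\{|z|<r\}\setminus I$ tends to 1 as $r\to\infty$, uniformly on compact sets. For fixed $r$, the bound on the outer circle is independent of $N$. Hence $f_N=O(N^{-p''})$ uniformly on compact sets, for every $p''<p'$.

Apply this to the variables one after another. Each of the $n$ steps loses an arbitrarily small part of the exponent, which proves (a).

(b) Normalize so that $|f_N|\leqslant1$. Let $\omega_\delta$ be the harmonic measure at $0$ of $\{|a|<a_0\}\setminus[\delta,a_0]$. Dividing the harmonic measure inequality by $\log N$ and using Fatou's lemma gives

$$\limsup_{N\to\infty}\frac{\log|f_N(0)|}{\log N}\leqslant-p\,\omega_\delta([\delta,a_0)).$$

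By Beurling's estimate, $\omega_\delta([\delta,a_0))\geqslant1-C\sqrt{\delta/a_0}$. Letting $\delta\to0$ proves (b). $\square$
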